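# Delocalization of Optimal Strategies in Locally Concave Games

Claude

*Autonomous unpublished manuscript*

Let the rows of a matrix game be indexed by a $d$-dimensional grid with $N$ points per side, $d\ge2$, and let the number of columns be arbitrary. If the payoffs are concave in each coordinate of the row index and $N$ is even, the maximizing player can be forced to use $2N^{d-1}$ pure strategies, two on every line parallel to an axis, and never needs more. If concavity is required along every integer step of maximum norm at most $R$, the worst case is $(2+o(1))(N/R)^{d-1}$ pure strategies, for fixed $d$ as $R$ and $N/R$ tend to infinity. Both lower bounds come from hidden-target games.

## 1. INTRODUCTION

Take first a matrix game $[a(r,j)]$ with rows $r\in I_m=\{0,1,\ldots,m\}$, in which the row player (Player 1) maximizes and every column satisfies

$$a(r+1,j)+a(r-1,j)\le 2a(r,j)\qquad(0<r<m).\tag{1}$$

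Benjamin and Goldman [3] proved that Player 1 then needs only two consecutive rows, which can be found by rounding the solution of a continuous game; see also Howard [7]. The appendix of [3] proposes, but does not pursue, replacing $I_m$ by a more general strategy space.

The natural first candidate is the grid $X=I_m^d$, in which Player 1 chooses $d$ integers. Throughout, $d\ge2$ and $N=m+1\ge2$. For a set $D$ of nonzero integer vectors, call $f:X\to\mathbb R$ *$D$-concave* if

$$f(x+v)+f(x-v)\le 2f(x)\qquad(v\in D;\ \ x,\,x\pm v\in X),\tag{2}$$

and *strictly* $D$-concave if all these inequalities are strict. Let $h(D)$ be the least $k$ such that, in every matrix game with rows $X$ and $D$-concave columns, Player 1 has an optimal strategy using at most $k$ rows. We study

$$E=\{e_1,\ldots,e_d\},\qquad D_R=\{v\in\mathbb Z^d:0<\|v\|_\infty\le R\}.$$

The first choice imposes (1) on each coordinate separately. The second imposes it in every direction up to range $R$.

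One might hope that $2^d$ rows would suffice. When *all* steps are included this is so, by the parity argument associated with the theorem of Doignon [6], Bell [2] and Scarf [13]: two rows congruent modulo 2 have a midpoint in $X$, which is at least as good as their equal mixture. But (1) involves only neighboring rows, and we ask what such local information yields on a grid.

For $E$, the one-dimensional result applied line by line suggests the bound $2N^{d-1}$. We show that for even $N$ this is exact in every dimension. In the extremal game the optimal strategy is unique, and under it any $d-1$ coordinates are independent and uniformly distributed. For $D_R$ we show that, with $d$ fixed,

$$h(D_R)=(2+o(1))(N/R)^{d-1}\qquad(R\to\infty,\ N/R\to\infty),$$

and that the order of magnitude is $(N/R)^{d-1}$ throughout $1\le R\le m$. The same is true if each column is assumed to have a concave interpolant on every box with at most $2R+2$ points per side. This effect is peculiar to the grid. A locally concave payoff on a solid cube is concave, and then a pure strategy is optimal [4].

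It is known that short steps do not force concavity on a grid. Conditions like (2) are used to approximate convexity constraints (Oberman [12]), and Mirebeau [10] gives a minimal description of convex interpolability in the plane, which includes long-range inequalities. Local conditions such as integral concavity do yield a concave interpolant (see [11]), but they exclude some concave functions. Convexity along prescribed directions in $\mathbb R^d$ has been studied by Aumann and Hart [1], Tartar [14], Matoušek and Plecháč [9] and Matoušek [8]. We know of no earlier determination of $h(E)$, or of the growth of $h(D_R)$.

Section 2 states the results and proves the upper bounds. Section 3 constructs the extremal games.

## 2. ANALYSIS

We first remove Player 2 from the problem. Call $S\subseteq X$ a *peak set* for $D$ if it is the set of maximizers of a strictly $D$-concave function. The following reduction uses only standard arguments.

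THEOREM 1: Every game with $D$-concave columns has an optimal strategy for Player 1 supported in a peak set for $D$. Conversely, the uniform distribution on any peak set is Player 1's only optimal strategy in some such game. Hence $h(D)$ is the largest size of a peak set for $D$.

PROOF: Let $(p_k,y_k)$ be optimal in the game with payoffs $a(x,j)-|x|^2/k$, where $|\cdot|$ is the Euclidean norm. Then $p_k$ is supported on the maximizers of the strictly $D$-concave function $\sum_j y_{kj}a(x,j)-|x|^2/k$. Along a subsequence this peak set is constant and $p_k$ converges. The limit is optimal in the original game.

Conversely, let $g$ be strictly $D$-concave with maximum $0$, attained exactly on $S$. Put

$$a(x,j)=Mg(x)+\mathbf 1_{\{x=j\}}\qquad(x\in X,\ j\in S),\tag{3}$$

with $M>0$ so large that every column is $D$-concave. The uniform distribution on $S$ guarantees $1/\#S$. Any strategy $p$ earns at most $p(j)$ against column $j$, so no other strategy guarantees as much. ■

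Two properties of a peak set $S$, with defining function $f$, will be used repeatedly. First, for $v\in D$ the points of $X$ in $z+\mathbb Zv$ form an unbroken progression, along which $f$ is a strictly concave sequence. So $S$ contains at most two of them, and if two, they are consecutive. Second, $S$ cannot contain both $x-v$ and $x+v$ with $v\in D$. For $D=D_R$ this says that

$$x,x'\in S,\quad x\ne x',\quad x\equiv x'\ (\mathrm{mod}\ 2)\quad\Longrightarrow\quad\|x-x'\|_\infty>2R.\tag{4}$$

An *$R$-window* is a product of $d$ intervals of $I_m$, each with at most $2R+2$ elements. Define $h_R^*$ like $h(D)$, but for games in which each column agrees, on each $R$-window, with some concave function on $\mathbb R^d$. Such columns are $D_R$-concave, so $h_R^*\le h(D_R)$.

THEOREM 2: If $N$ is even, then $h(E)=2N^{d-1}$. If $N=2q-1$, then

$$N^d/q\ \le\ h(E)\ \le\ \big(N^d+(q-1)^{d-1}\big)/q.$$

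THEOREM 3: (a) There is a constant $C_d$ such that, for $1\le R\le m$,

$$2\lfloor N/(R+1)\rfloor^{d-1}\le h_R^*\le h(D_R)\le C_d\,(N/R)^{d-1}.$$

(b) For each $\varepsilon>0$ there is $T=T(d,\varepsilon)$ such that, if $R\ge T$ and $N\ge TR$, then

$$(2-\varepsilon)(N/R)^{d-1}\le h_R^*\le h(D_R)\le(2+\varepsilon)(N/R)^{d-1}.$$

The lower bounds in both theorems are proved in Section 3.

PROOF (of the upper bounds in Theorem 2): Each of the $N^{d-1}$ lines parallel to $e_1$ contains at most two points of a peak set $S$, so $\#S\le2N^{d-1}$.

Now let $N=2q-1$. Each parity class of $X$ is a product whose factors consist of $q$ even or $q-1$ odd numbers, and $S$ has at most one point of the class on any line parallel to an axis. Thus $S$ contains at most the fraction $1/q$ of a class with an even factor, and at most $(q-1)^{d-1}$ points of the remaining class. The total is at most $(N^d-(q-1)^d)/q+(q-1)^{d-1}$, which is the stated bound. ■

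The upper bounds in Theorem 3 rest on a minimum principle. It says that steps of bounded length control configurations of any size, provided they are not too thin. We write $B(z,r)$ for a closed Euclidean ball, and postpone the proof to the end of the section.

LEMMA 1: Given $\kappa\in(0,1)$, let $R$ and $r$ be sufficiently large in terms of $d$ and $\kappa$. If $f$ is strictly $D_R$-concave, and $V\subseteq X$ and $z\in\mathbb Z^d$ satisfy

$$B(z,\kappa r)\subseteq\operatorname{conv}V\subseteq B(z,r),$$

then $f(z)>\min_Vf$.

In the next two lemmas and in the proof of Theorem 3, $S$ is a peak set for $D_R$ with defining function $f$.

LEMMA 2: Given $\eta\in(0,1)$, let $R$ and $r$ be sufficiently large in terms of $d$ and $\eta$. Then every $V\subseteq S$ of diameter at most $r$ lies within distance $\eta r$ of a hyperplane.

PROOF: Otherwise $\operatorname{conv}V$ has width greater than $2\eta r$ in every direction. The distance from the centroid of a convex body to a supporting hyperplane is at least $1/(d+1)$ of the corresponding width [5]. So $\operatorname{conv}V$ contains a ball of radius $2\eta r/(d+1)$ and, for large $r$, a ball of half that radius about a lattice point $z$. Lemma 1 gives $f(z)>\min_Vf=\max_Xf$, which is absurd. ■

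An *$L$-tiling* is a partition of $\mathbb Z^d$ into the *cells* $b+\{0,\ldots,L-1\}^d$, where $b$ runs through a coset of $L\mathbb Z^d$.

LEMMA 3: If $R$ and $L$ are sufficiently large in terms of $d$, and $L\le N$, then $S$ meets at most $2^{d+1}d\,(3N/L)^{d-1}$ cells of any $L$-tiling.

PROOF: We claim that for each cell $Q$ there is $\sigma\in\{-1,1\}^d$ such that $S$ misses all the cells $Q+tL\sigma$, $t=2,3,\ldots$.

If not, then for every $\sigma$ there are $z^\sigma\in Q$ and $t_\sigma\ge2$ with $z^\sigma+t_\sigma L\sigma\in S$. Taking $\sigma=\pm(1,\ldots,1)$ shows that $Q\subseteq X$. The point $y^\sigma=z^\sigma+2L\sigma$ lies between $z^\sigma$ and a maximizer of $f$ on a line with step $\sigma\in D_R$, so $f(y^\sigma)\ge f(z^\sigma)$.

Let $z$ minimize $f$ on $Q$. Since $L\le\sigma_i(y_i^\sigma-z_i)\le3L$ for all $i$ and $\sigma$, the convex hull of the $y^\sigma$ contains $B(z,L)$ and lies in $B(z,3\sqrt d\,L)$. Lemma 1 gives $f(z)>\min_\sigma f(y^\sigma)\ge f(z)$, a contradiction.

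For a given $\sigma$, each line of cells in direction $\sigma$ contains at most two cells which meet $S$ and have the claimed property for that $\sigma$. The cells meeting $X$ form a box with at most $N/L+2\le3N/L$ cells per side, and at most $d(3N/L)^{d-1}$ such lines meet this box. Summing over $\sigma$ completes the proof. ■

From now on, constants implied by $O(\cdot)$ depend only on $d$, and "area" means $(d-1)$-dimensional volume. We need two standard facts of convex geometry [5].

(G1) Let $P$ be a compact convex subset of a hyperplane, of diameter at most $r$, and let $0<t\le r$. Within that hyperplane, the points at distance at most $t$ from the boundary of $P$ have area $O(tr^{d-2})$.

(G2) For a unit vector $\nu$, let $s(\nu)$ be the area of $[-\frac12,\frac12]^d\cap\nu^\perp$. No parallel section of the cube has greater area (Brunn's theorem).

The function $s$ lies between positive constants depending on $d$. It is also Lipschitz. Indeed, the plane rotation taking $\nu$ to $\nu'$ maps the cube into its dilate by $1+\sqrt d\,|\nu-\nu'|$, so $s(\nu)\le(1+\sqrt d\,|\nu-\nu'|)^{d-1}s(\nu')$.

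PROOF (of the upper bounds in Theorem 3): For (a), if $R$ is large in terms of $d$, apply Lemma 3 with $L=R$. By (4), each cell contains at most $2^d$ points of $S$. For the boundedly many other values of $R$, use $\#S\le2N^{d-1}$.

For (b), fix a small $\delta>0$ with $1/\delta$ an integer, and set $L=R/\delta$. It suffices to prove

$$\#S\le(2+O(\delta))(N/R)^{d-1}\tag{5}$$

whenever $N\ge L$ and $R$ is sufficiently large in terms of $d$ and $\delta$. We shall cut $S$ into nearly flat pieces, bound the size of each piece by its area, and bound the total area by projection.

Take a largest parity class of $S$. In each cell $b+\{0,\ldots,L-1\}^d$ of an $L$-tiling, keep only the points of that class which lie in $b+\{0,\ldots,L-R-1\}^d$. Averaging over the tilings, we can arrange that the retained set $S'$ satisfies

$$\#S'\ge2^{-d}(1-\delta)^d\,\#S.\tag{6}$$

Let $Q$ range over the cells meeting $S'$, and put $P_Q=\operatorname{conv}(S'\cap Q)$. These polytopes are at mutual distance at least $R$. By Lemma 3,

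$$\sum_QL^{d-1}=O(N^{d-1}).\tag{7}$$

*Counting within a cell.* By Lemma 2, $P_Q$ lies within $\delta^2L=\delta R$ of a hyperplane $H_Q$, with unit normal $\nu_Q$. Let $\bar P_Q$ be the orthogonal projection of $P_Q$ on $H_Q$, and let $\alpha_Q$ be its area.

By (4), the open axis-parallel cubes of side $2(1-\delta)R$ centered at the projections of the points of $S'\cap Q$ are disjoint. Each meets $H_Q$ in a set of area $(2(1-\delta)R)^{d-1}s(\nu_Q)$ lying within $\sqrt d\,R$ of $\bar P_Q$. Hence (G1) gives

$$\#(S'\cap Q)\,\big(2(1-\delta)R\big)^{d-1}\le\alpha_Q/s(\nu_Q)+O(\delta L^{d-1}).\tag{8}$$

*Projecting the cells.* By Lemma 2 again, all of $S$ lies within $\delta N$ of a hyperplane $H_0$, with unit normal $\nu_0$. We claim that for every unit vector $u$,

$$\sum_Q\alpha_Q|u\cdot\nu_Q|\le|u\cdot\nu_0|\,s(\nu_0)N^{d-1}+O(\delta N^{d-1}).\tag{9}$$

By (7), $\sum\alpha_Q=O(N^{d-1})$. So it is enough to treat $u=v/|v|$, where $v$ belongs to a finite set of integer vectors, chosen in terms of $d$ and $\delta$, whose directions form a $\delta$-net of the sphere. For large $R$ we have $v\in D_R$.

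Let $\pi$ be the orthogonal projection on $u^\perp$. Let $U_Q$ consist of those $y\in u^\perp$ for which $B(y,R)\cap u^\perp\subseteq\pi P_Q$. The set $\pi\bar P_Q$ has area $\alpha_Q|u\cdot\nu_Q|$ and lies within $\delta R$ of $\pi P_Q$. By (G1),

$$\alpha_Q|u\cdot\nu_Q|\le\operatorname{area}U_Q+O(\delta L^{d-1}).$$

The projection $Z$ of $\operatorname{conv}S$ on $H_0$ lies in an axis-parallel cube of side $(1+2\delta)N$, and $\pi(\operatorname{conv}S)$ lies within $\delta N$ of $\pi Z$. By (G1) and (G2), the area of $\pi(\operatorname{conv}S)$ is at most the right side of (9). In view of (7), the claim follows once the sets $U_Q\subseteq\pi(\operatorname{conv}S)$ are shown to be disjoint.

Suppose that $y\in U_Q\cap U_{Q'}$ with $Q\ne Q'$. Choose $p\in P_Q$ and $p'\in P_{Q'}$ projecting to $y$. We may assume $p'=p+tu$ with $t\ge R$. On the segment from $p$ to $p'$ mark, in order,

$$\bar z_1=p+\tfrac15Ru,\quad\bar z_2=p+\tfrac25Ru,\quad\bar z_3=p'-\tfrac25Ru,\quad\bar z_4=p'-\tfrac15Ru.$$

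With $\gamma=\delta/(20d)$ we have

$$B(\bar z_1,\gamma R)\subseteq\operatorname{conv}(P_Q\cup\{\bar z_2\}).\tag{10}$$

To verify this, take a unit vector $\xi=\theta u+\xi'$ with $\xi'\perp u$. We need a point $x$ of the hull with $\xi\cdot(x-\bar z_1)\ge\gamma R$. If $|\theta|\ge\delta/(4d)$, then $p$ or $\bar z_2$ serves. Otherwise $|\xi'|\ge\frac12$, and we choose $x\in P_Q$ with $\pi x=y+R\xi'/|\xi'|$. Since $|x-\bar z_1|\le dL$, we get $\xi\cdot(x-\bar z_1)\ge R/2-|\theta|dL\ge R/4$. This proves (10), and the same argument applies to $\bar z_4$, $P_{Q'}$ and $\bar z_3$.

Take a lattice point $z_0$ within $\sqrt d$ of $p$, and choose $z_i\in z_0+\mathbb Zv$ within $\sqrt d+|v|$ of $\bar z_i$ for $i=1,\ldots,4$. For large $R$ these four points are distinct and occur in order. By (10) and its counterpart, $z_1$ and $z_4$ lie in $\operatorname{conv}S$, so all four lie in $X$. Comparing support functions, we also obtain from (10), for large $R$,

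$$B(z_1,\gamma R/2)\subseteq\operatorname{conv}(P_Q\cup\{z_2\})\subseteq B(z_1,2dL).$$

The ratio of the radii depends only on $d$ and $\delta$. Lemma 1, with $V=(S'\cap Q)\cup\{z_2\}$, therefore gives $f(z_1)>f(z_2)$. Likewise $f(z_4)>f(z_3)$. But a concave sequence cannot fall and later rise. So the $U_Q$ are disjoint, and (9) holds.

*Summing.* Let $u_1,\ldots,u_{d-1}$ be an orthonormal basis of $\nu_0^\perp$. Any unit vector $\nu$ is within $\sqrt2\sum_k|u_k\cdot\nu|$ of $\nu_0$ or of $-\nu_0$. Since $1/s$ is even, bounded and Lipschitz,

$$\frac1{s(\nu)}\le\frac{|\nu_0\cdot\nu|}{s(\nu_0)}+O\Big(\sum_k|u_k\cdot\nu|\Big).$$

Put $\nu=\nu_Q$, multiply by $\alpha_Q$, and sum, using (9) with $u=\nu_0,u_1,\ldots,u_{d-1}$. The result is

$$\sum_Q\alpha_Q/s(\nu_Q)\le(1+O(\delta))N^{d-1}.$$

By (7) and (8), $\#S'\le(1+O(\delta))(N/(2R))^{d-1}$. Now (6) gives (5). ■

The lower bound on $h_R^*$ limits every local hypothesis that admits all concave payoffs, whether or not it has the form (2).

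COROLLARY: Let $1\le R\le m$. Suppose that a hypothesis on games consists of tests of single columns on single $R$-windows, and that the restriction of every concave function passes these tests. Then some game satisfying the hypothesis requires at least $2\lfloor N/(R+1)\rfloor^{d-1}$ rows for optimal play.

Thus such a hypothesis can bound the support independently of $N$ only if its windows have side proportional to $N$. In one dimension, three points suffice.

It remains to prove the minimum principle. We build polytopes whose corners lie inside one another. This idea of mutual support comes from the four-point configurations of separate convexity [1, 14].

PROOF (of Lemma 1): Translate so that $z=0$, and put $k=\lfloor\kappa r/(8d)\rfloor$. Assume that $R\ge32d^2/\kappa$, and that $r$ is so large that $k\ge2d$. Then $k\ge\kappa r/(16d)$.

For $b,c\in V$ choose $x_{bc}\in b+k\mathbb Z^d$ within $\kappa r/16$ of $c/2$, and set

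$$K_b=\operatorname{conv}\big(\{b\}\cup\{x_{bc}:c\in V\}\big).$$

Since $B(c/2,\kappa r/2)\subseteq\operatorname{conv}V$, we have $K_b\subseteq\operatorname{conv}V$. The convex hull of the points $c/2$ contains $B(0,\kappa r/2)$, so comparison of support functions gives $K_b\supseteq B(0,\kappa r/4)$. As $b\in K_b$, it follows that $K_b\supseteq B(b/2,\kappa r/8)$. Thus $0$ is interior to every $K_b$, and $x_{bc}$ is interior to $K_c$.

We claim that if $x$ is a lattice point of $K_b$ and not a vertex, then $x\pm v\in K_b$ for some $v\in D_R$. Write $x=\sum_{i=0}^n\lambda_ip_i$ as a convex combination of distinct vertices, with $1\le n\le d$ and $\lambda_0\ge\cdots\ge\lambda_n>0$. If $\lambda_1\ge1/k$, take $v=(p_0-p_1)/k$. Otherwise take $v=x-p_0$. Then $x-v=p_0$, while

$$x+v=p_0+\sum_{i\ge1}2\lambda_i(p_i-p_0)$$

lies in $K_b$ because $\sum_{i\ge1}2\lambda_i\le2d/k\le1$. In both cases $v$ is a nonzero integer vector with $|v|\le2dr/k\le R$. This proves the claim.

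Let $Y\subseteq X$ be the set of lattice points in $\bigcup_bK_b$. Each point of $Y\setminus V$ is a nonvertex point of some $K_b$, and so is $0$. By the claim and strict concavity, none of these points minimizes $f$ on $Y$. Hence $f(0)>\min_Yf=\min_Vf$. ■

## 3. EXAMPLES: TWO HIDDEN TARGETS

In the game (3), Player 2 hides a target at a site $j\in S$. Player 1 inspects one grid point $x$, pays the cost $-Mg(x)$, and wins one unit on finding the target. By Theorem 1, it remains to find strictly $D$-concave functions $g\le0$ with many zeros.

*Concavity in each coordinate.* One could place the sites on two consecutive layers $\sum x_i\in\{c,c+1\}$, but for fixed $N$ these fill a vanishing fraction of $X$ as $d$ grows. We use instead a cyclic Latin hypercube, with each entry enlarged to a block of $2^d$ points.

Let $N=2q$, and fix an integer $c$. For $x\in X$ put $b_i=\lfloor x_i/2\rfloor$, and let $\rho\in\{0,\ldots,q-1\}$ be the residue of $\sum b_i-c$ modulo $q$. The set $S_c=\{x:\rho=0\}$ has exactly two points, which are consecutive, on every line parallel to an axis.

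For $x\notin S_c$, put $\sigma_i=1$ if $b_i\ge\rho$ and $\sigma_i=-1$ otherwise. The step $\sigma_ie_i$ leads away from the two sites on its line. Let $\tau(x)$ be the number of indices $i$ for which $\lfloor(x_i+\sigma_i)/2\rfloor\ne b_i$, and define

$$\psi(x)=\sum_ib_i^2-\rho^2+\rho,\qquad\varphi(x)=(d+1)\psi(x)+\tau(x).$$

We claim that

$$x\notin S_c,\quad x'=x+\sigma_ie_i\in X\quad\Longrightarrow\quad x'\notin S_c,\quad\varphi(x')\ge\varphi(x)+1.\tag{11}$$

If the step leaves $b_i$ unchanged, then $\rho$, $\psi$ and all the signs are unchanged, while $\tau$ increases by 1.

Suppose that it changes $b_i$. If $\sigma_i=1$ then $1\le\rho\le b_i\le q-2$, and if $\sigma_i=-1$ then $1\le b_i<\rho$. In either case the new residue is $\rho+\sigma_i\in\{1,\ldots,q-1\}$, and

$$\psi(x')-\psi(x)=\sigma_i\big(2(b_i-\rho)+1\big)\ge1.$$

Since $\tau$ falls by at most $d$, (11) follows.

Now let $g=0$ on $S_c$ and $g=-3^{\varphi}$ elsewhere, and suppose $x\pm e_i\in X$. If $x\in S_c$, at least one of these neighbors is outside $S_c$, so $g(x+e_i)+g(x-e_i)<0=2g(x)$. If $x\notin S_c$, then (11) gives

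$$g(x+e_i)+g(x-e_i)\le3g(x)<2g(x).$$

Thus $S_c$ is a peak set for $E$, of size $2N^{d-1}$. The uniform distribution on $S_c$ makes any $d-1$ coordinates independent and uniform, as asserted in the introduction.

For $N=2q-1$, restrict these functions from the grid of side $2q$. The $q$ sets $S_c\cap X$ partition $X$, and the largest is a peak set with at least $N^d/q$ points. This completes the proof of Theorem 2.

*Concavity on windows.* Let $1\le R\le m$, and put

$$w=R+1,\qquad\ell(x)=\sum_{i=1}^dw^{i-1}x_i,\qquad c=mw^{d-1}-1,$$

$$g(x)=-(\ell(x)-c)(\ell(x)-c-1).$$

For $v\in D_R$ the first nonzero entry of $v$ is not divisible by $w$, so $\ell(v)\ne0$. The second difference of $g$ with step $v$ is $-2\ell(v)^2$, and so $g$ is strictly $D_R$-concave. Also $g\le0$ on $X$, with zero set $S=\{x\in X:\ell(x)\in\{c,c+1\}\}$.

To count $S$, fix $t\in\{c,c+1\}$. Choose $x_1,\ldots,x_{d-1}\in I_m$ in turn so that $w^i$ divides $t-\sum_{k\le i}w^{k-1}x_k$ for each $i<d$. At every stage this prescribes $x_i$ modulo $w$, leaving at least $\lfloor N/w\rfloor$ choices. The equation $\ell(x)=t$ then determines an integer $x_d$, which lies in $I_m$ because

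$$0\le\sum_{k<d}w^{k-1}x_k\le m(w^{d-1}-1)\le t\le mw^{d-1}.$$

Hence $\#S\ge2\lfloor N/w\rfloor^{d-1}$.

We must still show that, for large $M$, each column $a(\cdot,j)$ of (3) has a concave interpolant on each $R$-window $W$. Fix $x\in W$ and let $\Lambda=\{y\in W:\ell(y)=\ell(x)\}$. Among the points $y\in\Lambda$ agreeing with $x$ in the first $i-1$ coordinates, we have $y_i\equiv x_i\pmod w$. As $W$ has at most $2w$ points per side, $y_i$ takes at most two values. So imposing $y_i=x_i$ selects a face of their convex hull. After $d$ such steps only $x$ remains, and therefore $x$ is a vertex of $\operatorname{conv}\Lambda$.

It follows that some affine function $\beta$ satisfies $\beta(x)=\mathbf 1_{\{x=j\}}$ and $\beta\ge1$ on $\Lambda\setminus\{x\}$. The function

$$y\longmapsto Mg(y)+M\big(\ell(y)-\ell(x)\big)^2+\beta(y)$$

is affine, since its quadratic terms cancel. It equals $a(x,j)$ at $x$ and majorizes $a(\cdot,j)$ on $\Lambda$. For large $M$ it also does so on $W\setminus\Lambda$, where the middle term is at least $M$. The minimum of these affine functions over $x\in W$ is the required interpolant. There are finitely many triples $(W,x,j)$, so one $M$ serves for all.

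This proves the lower bound in Theorem 3(a), which implies the lower bound in (b). The same game proves the Corollary.

## APPENDIX: EXTENSIONS AND REMAINING QUESTIONS

The upper bounds hold for an arbitrary, possibly infinite, set of columns. Suppose that some mixed strategy of Player 1 guarantees a payoff $\omega$. Against any finite set of columns, $\omega$ is then guaranteed by a strategy using at most $h(D)$ rows. The strategies using at most $h(D)$ rows form a compact set, so one of them guarantees $\omega$ against all columns.

The examples use as many columns as there are rows in the optimal support. This is unavoidable, since a game with $n$ columns always has an optimal strategy using at most $n$ rows.

Two exact values are left open. For odd $N$, the bounds of Theorem 2 differ by a factor less than $1+2^{1-d}/N$, and we have not closed this gap in general. For fixed $R$, Theorem 3 gives the order of $h(D_R)$ but not its constant. When $N=K(R+1)$ for an integer $K\ge2$, one may ask whether $h(D_R)=2K^{d-1}$ exactly. For $K=2$ this follows from (4) and Theorem 3(a), and the value is Doignon's number $2^d$.
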